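# Limits of modal decomposition in the consensus analysis of undirected formations with polynomial dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The consensus of identical linear agents can be decided one Laplacian eigenvalue at a time, and Massioni and Scorletti proposed carrying this idea over to polynomial agents. We measure what is lost in doing so. Take $N$ agents of order $n$, with dynamics and coupling of degree at most $d$, on a connected undirected graph with nonnegative weights and algebraic connectivity $\lambda_2$. Suppose that the decoupled modal systems contract the Euclidean norm, at a common rate, for all eigenvalues $\lambda\ge\theta$. We construct planar agents and weighted graphs for which $\lambda_2/\theta$ is of order $\min\{N,d^2\}$, and yet the formation has a stable equilibrium without consensus. Conversely, a ratio of $C\min\{N,d^2\ln 2n\}$, with $C$ an absolute constant, forces the disagreement to decay exponentially as long as the solution exists. For each fixed $n\ge2$ the two bounds agree up to a constant factor.

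**Index Terms**—Consensus, nonlinear coupling, monotone polynomial maps, algebraic connectivity, lower bounds.

## I. Introduction

A large network of identical linear agents is hardly more difficult to analyse than a single agent. Diagonalising the interconnection splits it into small "modal" systems, one for each eigenvalue [1], [2]. Massioni and Scorletti [3] sought the same economy when both the agents and their coupling are polynomial. They introduced Lyapunov matrices that are polynomials in the interconnection matrix, and proposed a consensus test that sees the graph only through an interval containing its nonzero eigenvalues.

For nonlinear agents with *linear* coupling, decomposition is justified by the classical criterion of Wu and Chua [4]: if the modal systems contract a common Euclidean norm for all $\lambda\ge\theta$, then $\lambda_2\ge\theta$ gives consensus. For nonlinear coupling, the results known to us either take a coupling that acts coordinate by coordinate [5], or compare a sum over all pairs of agents with a sum over the edges, as Orange and Verdière [6] do in the spirit of the connection graph method [7]. The latter is the closest work to this one. It uses the sum of squared differences as a Lyapunov function, and its threshold involves a constant that depends on the graph.

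Here we ask by what factor $\lambda_2$ must exceed $\theta$ when dynamics and coupling have degree at most $d$, on undirected graphs with nonnegative weights. For each fixed agent order $n\ge2$, the worst-case factor is of order $\min\{N,d^2\}$. It grows linearly with the size of the formation, and stops growing at about $d^2$ agents.

The lower bound comes from an actual failure of consensus, so no better Lyapunov function can remove it. The factor remains unbounded even when the nonzero eigenvalues are confined to an arbitrarily short interval. The upper bound is a size-independent test based on a Lyapunov function of the form proposed in [3]. The sum of squared differences cannot give such a test (Section VI-A). We do not use the theorems of [3], for a reason given in Section VI-B.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $Dh$ for the Jacobian of $h$ and $R^+$ for the pseudoinverse of $R$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, all at least $2$. Let $E=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$.

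For $h:\mathbb R^n\to\mathbb R^n$ put
$$q_h(y,z)=(y-z)^\top(h(y)-h(z)).$$
The map $h$ is *monotone* if $q_h\ge0$. For smooth maps this means that $\xi^\top Dh(z)\xi\ge0$ for all $z,\xi$.

Given $x_1,\dots,x_N\in\mathbb R^n$ and a symmetric $R$ with $R\mathbf 1_N=0$, we set
$$[R]_h=\sum_{i,j}R_{ij}\,x_i^\top h(x_j)=-\sum_{i<j}R_{ij}\,q_h(x_i,x_j).\tag{1}$$
The *disagreement* is $\Delta(x)=\frac1N\sum_{i<j}|x_i-x_j|^2=x^\top(E\otimes I_n)x$.

Let $T_d$ be the Chebyshev polynomial of degree $d$. If $p$ has degree at most $d$ and $|p|\le1$ on $[0,1]$, the inequalities of Markov and Chebyshev [8] give
$$|p'|\le2d^2\ \text{ on }[0,1],\qquad |p(s)|\le T_d(1+2|s|)\le e^{2d\sqrt{|s|}}\ \text{ for }s\in\mathbb R.\tag{2}$$

### B. Agent dynamic

An agent is a pair of polynomial maps $f,g:\mathbb R^n\to\mathbb R^n$ of degree at most $d$. They describe its free motion and the signal it exchanges with its neighbours. Its modal systems are $\dot z=f(z)-\lambda g(z)$.

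**Definition 1 (Modal test).** The agent *passes the test at level* $\theta>0$ if, for some $\epsilon>0$ and all $y,z$,
$$q_g(y,z)\ge0,\qquad q_{\theta g-f}(y,z)\ge\epsilon|y-z|^2.\tag{3}$$

Equivalently, every modal system with $\lambda\ge\theta$ contracts Euclidean distances at rate $\epsilon$. Any other constant quadratic metric reduces to this one by a linear change of coordinates. The conditions are two polynomial inequalities in $2n$ variables, so their sum of squares relaxations are linear matrix inequalities (LMIs) that do not involve $N$.

### C. Formations

**Definition 2 (Formation).** A formation of $N\ge2$ agents is the system
$$\dot x_i=f(x_i)-\sum_{j=1}^N\mathcal P_{ij}\,g(x_j),\qquad i=1,\dots,N.\tag{4}$$

This is the model of [3], with $f=A_a\chi$ and $g=-A_b\chi$ for the vector $\chi$ of monomials. The following assumption holds throughout.

**Assumption 3.** $\mathcal P$ is the Laplacian of a connected undirected graph with nonnegative weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

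Negative weights, which [3] allows, are thus excluded. This restricts our upper bound and strengthens our lower bound.

### D. Problem formulation

A formation *reaches consensus* if $\Delta(x(t))\to0$ along every solution that exists for all $t\ge0$. With $h=\theta g-f$ we have
$$\tfrac12\dot\Delta=-[E]_h-[\mathcal P-\theta E]_g.\tag{5}$$
Suppose that (3) holds and $\lambda_2\ge\theta$. If $g$ is linear, or if $\mathcal P=\lambda_2E$, the last bracket is nonnegative and consensus follows. The general case leads to the next problem.

**Problem 4.** Determine $\Lambda(N,n,d)$, the infimum of the numbers $\Lambda>0$ with the following property. Every formation of at most $N$ agents, of order $n$ and degree at most $d$, that passes the test at a level $\theta\le\lambda_2/\Lambda$ reaches consensus.

Two agents with $g(z)=z$, $f(z)=(\theta-\epsilon)z$ and $\lambda_2=\theta-\epsilon$ show that $\Lambda(N,n,d)\ge1$.

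## III. Formation Lyapunov function

We add to the disagreement a discrete version of the $H^{-1}$ norm, whose use for nonlinear diffusion goes back to Brezis [9].

**Definition 5.** Let $L=E+2\theta\mathcal P^+$ and $V(x)=x^\top(L\otimes I_n)x$.

By interpolation at the eigenvalues, $L$ is a polynomial in $\mathcal P$ of degree at most $N-1$ with no constant term. Hence $V$ is a formation Lyapunov function candidate in the sense of [3].

The off-diagonal entries of $\mathcal P^+$ can have either sign, so monotonicity alone does not determine the sign of $\dot V$. The next lemma supplies the missing estimate, and it is the only step of the upper bound that uses the degree.

**Lemma 6.** Let $h$ be a monotone polynomial map of degree at most $d$ with $h(0)=0$. Put
$$u(y)=y^\top h(y),\qquad b(y,z)=y^\top h(z)+z^\top h(y).$$
If $r\ge0$, $u(y)\le e^{-r}U$ and $u(z)\le U$, then
$$|b(y,z)|\le\frac{C_0d^2U}{(1+r)^2}.$$

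*Proof.* The polynomial $\varphi(s)=y^\top h(sy)$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=u(y)$. The first part of (2), applied to $\varphi-u(y)/2$, gives $|\varphi'|\le d^2u(y)$ on $[0,1]$. The second part, applied to $\varphi'$, then gives
$$u(sy)=s\varphi(s)\le d^2s^2e^{2d\sqrt{|s|}}\,u(y)\qquad(s\in\mathbb R).\tag{6}$$
The same holds for $z$.

For nonzero $s,t$ define
$$\kappa(s,t)=\frac{b(sy,tz)}{st}=\frac{z^\top h(sy)}s+\frac{y^\top h(tz)}t,\qquad \omega(s,t)=\frac{u(sy)+u(tz)}{|st|}.$$
Since $q_h(sy,tz)\ge0$, we have $\kappa\le\omega$ when $st>0$, and $\kappa\ge-\omega$ when $st<0$.

Now fix $\delta=e^{-r/2}$, $\sigma=(1+r/8)^2$, $s=\sigma/d^2$ and $t=\delta/d^2$. By (6),
$$u(\pm sy)\le\sigma^2e^{2\sqrt\sigma}\delta^2U/d^2,\qquad u(\pm tz)\le e^2\delta^2U/d^2.$$
As $\delta e^{2\sqrt\sigma}=e^2e^{-r/4}$, each of $\omega(1,\pm t)$, $\omega(\pm s,1)$ and $\omega(\pm s,\pm t)$, for any choice of signs, is at most
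$$\Omega=d^2U\left(\sigma^{-1}+2e^2\sigma e^{-r/4}\right)\le\frac{Cd^2U}{(1+r)^2}.$$

The function $\kappa$ is a function of its first argument plus a function of its second. So, for $(s',t')=(1,1)$ and for $(s',t')=(s,t)$,
$$\kappa(s',t')=\kappa(s',-t)+\kappa(-s,t')-\kappa(-s,-t)\ge-3\Omega.$$
In turn, $\kappa(1,1)=\kappa(1,t)+\kappa(s,1)-\kappa(s,t)\le5\Omega$. Since $\kappa(1,1)=b(y,z)$, the lemma follows. ∎

## IV. First main result

Set
$$K=\min\{N,\ C_1d^2\ln 2n\},$$
where $C_1$ is the constant produced by the next lemma. Its proof trades a factor $\sqrt n$ for a logarithm by means of the spectral gap. This is inspired by work on nonlinear spectral gaps of normed spaces [10], although $\sqrt{q_h}$ need not be comparable to a metric.

**Lemma 7.** For every monotone polynomial map $h:\mathbb R^n\to\mathbb R^n$ of degree at most $d$, and all $x_1,\dots,x_N$,
$$\big|[\mathcal P^+]_h\big|\le\frac K{\lambda_2}\,[E]_h.$$

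*Proof.* By (1), $[E]_h=\frac1N\sum_{i<j}q_h(x_i,x_j)$. Since $|\mathcal P^+_{ij}|\le1/\lambda_2$, the bound with $N$ in place of $K$ is immediate.

For the other bound, choose $i_0$ minimising $\sum_iq_h(x_i,x_{i_0})$. Translating the argument and the value of $h$, we may assume $x_{i_0}=0$ and $h(0)=0$; by (1), this changes no bracket. Write $u_i=u(x_i)$ and $b_{ij}=b(x_i,x_j)$. The choice of $i_0$ gives
$$W:=\sum_iu_i\le2[E]_h.$$

Let $R_t=e^{-t\mathcal P}E$. Then
$$\mathcal P^+=\int_0^\infty R_t\,dt,\qquad\|R_t\|=e^{-\lambda_2t},\qquad2[R_t]_h=\sum_{i,j}(R_t)_{ij}b_{ij}.$$
By Assumption 3, $R_t$ is the difference of two symmetric stochastic matrices, so its absolute row sums are at most $2$.

If $u_i=0$, then $b_{ij}=0$ for all $j$, by Lemma 6 with $r\to\infty$. Sort the other indices into the levels $I_\alpha=\{i:e^{\alpha-1}<u_i\le e^\alpha\}$, $\alpha\in\mathbb Z$. With $W_\alpha=e^\alpha\,\#I_\alpha$ we have $\sum_\alpha W_\alpha\le eW$. Lemma 6 gives
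$$|b_{ij}|\le\frac{C_0d^2e^{\max(\alpha,\beta)}}{(1+|\alpha-\beta|)^2}\qquad(i\in I_\alpha,\ j\in I_\beta).\tag{7}$$

Fix $r\ge0$. Since $e^{\max(\alpha,\beta)}\le e(u_i+u_j)$, the pairs of levels with $|\alpha-\beta|\ge r$ contribute to $2[R_t]_h$, in absolute value, at most
$$4eC_0d^2W(1+r)^{-2}.\tag{8}$$

For the remaining pairs we use the fact that the matrix $(b_{ij})$ has rank at most $2n$. The nuclear norm of its block $I_\alpha\times I_\beta$ is therefore at most $\sqrt{2n}$ times the Frobenius norm. By (7), this block contributes at most
$$e^{-\lambda_2t}\sqrt{2n}\,C_0d^2e^{|\alpha-\beta|/2}\sqrt{W_\alpha W_\beta}.$$
For each fixed value of $\alpha-\beta$, the Cauchy–Schwarz inequality gives $\sum\sqrt{W_\alpha W_\beta}\le eW$. Also $\sum_{|j|<r}e^{|j|/2}\le6e^{r/2}$. So the pairs with $|\alpha-\beta|<r$ contribute at most
$$6eC_0d^2W\sqrt{2n}\,e^{r/2-\lambda_2t}.\tag{9}$$

For $\lambda_2t\le\frac12\ln2n$ take $r=0$, so that only (8) is present. For larger $t$ take $r=\lambda_2t-\frac12\ln2n$, so that (9) equals $6eC_0d^2We^{-r/2}$. Integrating over $t$ yields
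$$2\lambda_2\big|[\mathcal P^+]_h\big|\le eC_0d^2W\,(2\ln2n+4+12).$$
Since $W\le2[E]_h$, this is the claim. ∎

**Theorem 8.** Let Assumption 3 hold, and let the agent pass the test (3) at level $\theta$. If $\lambda_2\ge4K\theta$, then $\dot V\le-\frac23\epsilon V$. Every solution of (4) satisfies, for all $t\ge0$ at which it exists,
$$\Delta(x(t))\le\tfrac32e^{-2\epsilon t/3}\Delta(x(0)).$$

*Proof.* Put $h=\theta g-f$. Since $L(\mathcal P-\theta I_N)=\mathcal P+\theta(E-2\theta\mathcal P^+)$,
$$\tfrac12\dot V=-[E+2\theta\mathcal P^+]_h-[\mathcal P]_g-\theta\,[E-2\theta\mathcal P^+]_g.$$
The middle bracket is nonnegative by (1). Lemma 7 gives $2\theta|[\mathcal P^+]_h|\le\frac12[E]_h$, and likewise for $g$. Hence $\dot V\le-[E]_h\le-\epsilon\Delta$. Finally, $\Delta\le V\le\frac32\Delta$, because $2\theta/\lambda_2\le\frac12$. ∎

For a given agent that passes the test, one lower bound on $\lambda_2$ therefore serves all graphs of all sizes, with the same rate and overshoot. No bound on $\lambda_N$ is needed. We show next that the dependence on $N$ and $d$ cannot be improved.

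## V. Limits of the first main result

### A. A polynomial hinge

We need a monotone map for which $q$ is tiny on two sides of a triangle and large on the third. The model is the velocity field of two rigid bars opening about a common joint, an "expansive motion" in the language of [11]. The field $(r,w)\mapsto(-w^2/r,\,w)$ does this on the half-plane $r>0$. We remove its pole with a Fejér kernel and then repair the loss of monotonicity.

**Lemma 9.** Let $z_\pm=(\frac13,\pm\frac13)$. For every integer $k\ge2$ there is a monotone polynomial map $G:\mathbb R^2\to\mathbb R^2$ of degree at most $4k-3$ such that
$$q_G(z_+,z_-)=1,\qquad q_G(0,z_+)=q_G(0,z_-)=:\rho\le C_2/k^2.$$
Moreover, $|G|$ and $\|DG\|$ are at most $C_2$ at $0$ and at $z_\pm$.

*Proof.* Consider the polynomial of degree $k-1$
$$F_k(r)=\frac{1-T_k(1-2r)}{2k^2r},\qquad F_k(0)=1.$$
We have $(rF_k)'=T_k'(1-2r)/k^2$, and $|T_k|\le1$, $|T_k'|\le k^2$ on $[-1,1]$. Hence, on $[0,1]$,
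$$0\le F_k\le\min\Big\{1,\frac1{k^2r}\Big\},\qquad|rF_k'|\le2,\qquad\int_0^1F_k^2\le\frac2{k^2}.\tag{10}$$
Put
$$\psi=1-F_k^2,\qquad\gamma(r)=\int_0^rs^2\psi'(s)^2\,ds.$$
By (10), $0\le\gamma'\le16F_k^2$ on $[0,1]$, and so $\gamma(1)\le32/k^2$.

All zeros of $T_k$ lie in $(-1,1)$, so $T_k(1+2s)$ has nonnegative coefficients in $s$. The same then holds for $F_k(-s)$ and for $\psi'(-s)=\frac d{ds}F_k(-s)^2$. Consequently,
$$|\psi'(r)|\le\psi'(\ell)\qquad\text{whenever }\ell\le-|r|.\tag{11}$$

With $z=(r,w)$ and $\mathcal V=\{(1,0),(1,\pm1),(2,\pm1)\}$, define
$$H(z)=\psi(r)^2\Big(-\frac{w^2}r,\ w\Big),\qquad \tilde G(z)=H(z)+18\sum_{v\in\mathcal V}\gamma(v^\top z)\,v.$$
Since $\psi(0)=0$, these are polynomial maps, of degree at most $4k-3$. Differentiation gives
$$\xi^\top D\tilde G\,\xi=\Big(\psi\xi_2+w\big(\psi'-\tfrac\psi r\big)\xi_1\Big)^2-w^2\psi'(r)^2\xi_1^2+18\sum_{v\in\mathcal V}\gamma'(v^\top z)(v^\top\xi)^2.$$
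All terms of the last sum are nonnegative, and they absorb the negative term:

- If $|w|\le3|r|$, the term with $v=(1,0)$ suffices, because $\gamma'(r)=r^2\psi'(r)^2$.
- If $|w|>3|r|$, take $v_j=(j,-\operatorname{sign}w)$ for $j=1,2$. Then $v_j^\top z\le-|w|/3\le-|r|$, so (11) gives $\gamma'(v_j^\top z)\ge w^2\psi'(r)^2/9$. These two terms suffice, because $(v_1^\top\xi)^2+(v_2^\top\xi)^2\ge\xi_1^2/2$.

Thus $\tilde G$ is monotone on the whole plane.

We have $\tilde G(0)=0$ and $z^\top H(z)=0$. For either sign, the five numbers $v^\top z_\pm$ are $0,\frac13,\frac13,\frac23,1$. Therefore
$$q_{\tilde G}(0,z_+)=q_{\tilde G}(0,z_-)\le42\gamma(1)\le1344/k^2.$$
On the other hand, $\psi(\frac13)\ge\frac7{16}$ by (10), so
$$q_{\tilde G}(z_+,z_-)\ge q_H(z_+,z_-)=\tfrac49\psi(\tfrac13)^2\ge\tfrac1{12}.$$
By (10), the values $\psi(\frac13)$, $\psi'(\frac13)$ and the functions $\gamma,\gamma'$ on $[0,1]$ are bounded independently of $k$. Hence so are $\tilde G$ and $D\tilde G$ at $z_\pm$, and both vanish at $0$. Take $G=\tilde G/q_{\tilde G}(z_+,z_-)$. ∎

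The hinge lets us interpolate data on a triangle, provided they are monotone with a margin of order $k^{-2}$. Fix
$$p_1=(1,0),\qquad p_2=(0,0),\qquad p_3=(0,1).$$

**Lemma 10.** Let $k\ge2$, and let $y_1,y_2,y_3\in\mathbb R^2$ satisfy $|y_i|\le3$ and
$$q_{ij}:=(p_i-p_j)^\top(y_i-y_j)\ge C_3/k^2\qquad(i<j).$$
Then there is a monotone polynomial map $h$ of degree at most $4k-3$ with $h(p_i)=y_i$ and $\|Dh(p_i)\|\le C_3$ for $i=1,2,3$.

*Proof.* For each pair $i<j$, let $z\mapsto Az+z_0$ be the affine map sending $p_i,p_j$ to $z_+,z_-$ and the third vertex to $0$. The map $G_{ij}(z)=A^\top G(Az+z_0)$ is monotone. Its function $q$ equals $1$ on the pair $(p_i,p_j)$ and $\rho$ on the other two pairs.

We have $q_{ij}\le9$ and $S:=q_{12}+q_{13}+q_{23}\le21$. Taking $C_3\ge21C_2$ ensures $q_{ij}\ge21\rho$, and hence $\rho<\frac12$. The numbers
$$\mu_{ij}=\frac1{1-\rho}\Big(q_{ij}-\frac{\rho S}{1+2\rho}\Big)$$
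then lie in $[0,18]$ and sum to $S/(1+2\rho)$. So $\tilde h=\sum\mu_{ij}G_{ij}$ is monotone and satisfies $q_{\tilde h}(p_i,p_j)=q_{ij}$.

The residuals $\nu_i=y_i-\tilde h(p_i)$ satisfy $(p_i-p_j)^\top(\nu_i-\nu_j)=0$. Thus $\nu_1-\nu_2=(0,\tau)$ and $\nu_3-\nu_2=(-\tau,0)$ for some $\tau$. Set
$$h(z)=\tilde h(z)+\nu_2+\tau(-z_2,z_1).$$
Then $q_h=q_{\tilde h}$ and $h(p_i)=y_i$. By Lemma 9, $\tau$ and $Dh(p_i)$ are bounded by an absolute constant that does not depend on $C_3$. Enlarge $C_3$ to exceed it. ∎

### B. Second main result

**Theorem 11.** For all integers $m\ge4$ and $M\ge8m^2$ there is a formation of $M+m+1$ agents, of order $2$ and degree at most $C_4\sqrt M$, that satisfies Assumption 3 and has the following properties.

1. All nonzero eigenvalues of $\mathcal P$ lie in $[1-m^{-1/2},\,1+2m^{-1/2}]$.
2. The agent passes the test at level $\theta=8m/M$.
3. All solutions are bounded for $t\ge0$.
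4. There is a locally exponentially stable equilibrium with $\Delta>0$.

*Proof.* Write $a=m/M$, $c=1/m$ and $\eta=1/M$. Then $\eta=ac$ and $\theta=8a\le c\le\frac14$.

*The graph.* Divide the agents into groups 1, 2 and 3, of sizes $M$, $m$ and $1$. Join each agent of group 1 to every other agent of groups 1 and 2 with weight $1/M$. Join each agent of group 2 to the agent of group 3 with weight $1/m$.

Zero-sum vectors supported on group 1 are eigenvectors with eigenvalue $1+a$. Those supported on group 2 have eigenvalue $1+c$. On vectors taking the values $y_1,y_2,y_3$ on the three groups, $\mathcal P$ acts by
$$(y_1,y_2,y_3)\mapsto\big(a(y_1-y_2),\ \ (y_2-y_1)+c(y_2-y_3),\ \ y_3-y_2\big).\tag{12}$$
On the differences $(y_1-y_2,\,y_3-y_2)$ this is the matrix
$$\begin{bmatrix}1+a&c\\1&1+c\end{bmatrix},\quad\text{which is similar to}\quad\begin{bmatrix}1+a&\sqrt c\\\sqrt c&1+c\end{bmatrix}.$$
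Its eigenvalues lie in $[1-\sqrt c,\,1+2\sqrt c]$, which proves 1).

*The data.* Let $x^*$ be the state in which group $i$ sits at $p_i$. We prescribe for $g(p_i)$ the values
$$g_1=(\eta,-1),\qquad g_2=0,\qquad g_3=(-4a,\eta).$$
We shall take $f=\theta g-h$. By (12), $x^*$ is an equilibrium exactly when $h(p_i)=h_i$, where
$$h_1=7a\,g_1,\qquad h_2=g_1+c\,g_3,\qquad h_3=(8a-1)\,g_3.$$
All six vectors have norm at most $2$. Their products $q_{ij}$, in the sense of Lemma 10, are as follows.

| | $q_{12}$ | $q_{23}$ | $q_{13}$ |
|---|---|---|---|
| $(g_i)$ | $\eta$ | $\eta$ | $1+4a+2\eta$ |
| $(h_i)$ | $(3+7a)\eta$ | $1-(1+c-8a)\eta$ | $7a(1+\eta)-(1-8a)(4a+\eta)$ |

The last entry is at least $3a-\eta$. Hence every entry is at least $\eta$.

*The agent.* Let $k=\lceil\sqrt{30C_3M}\,\rceil$, so that $\eta\ge30C_3/k^2$. Lemma 10 provides a monotone $g$ of degree at most $4k-3$ with $g(p_i)=g_i$ and $\|Dg(p_i)\|\le C_3$.

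To obtain stability, we include in $h$ a term with small values and a positive definite Jacobian at the three points. Let $\beta_1=z_1$, $\beta_2=1-z_1-z_2$ and $\beta_3=z_2$ be the barycentric coordinates of the triangle, and put
$$B(z)=\sum_{j=1}^3\Big(\int_0^{\beta_j(z)}F_{2k}(s)^2\,ds\Big)\nabla\beta_j.$$
This map is monotone and has degree $4k-1$. By (10) and $F_{2k}(0)=1$,
$$|B(p_i)|\le k^{-2},\qquad DB(p_i)\succeq\sum_{j\ne i}\nabla\beta_j\nabla\beta_j^\top\succeq\tfrac13I_2.$$

The vectors $y_i=h_i-9C_3B(p_i)-k^{-2}p_i$ are within $10C_3/k^2$ of $h_i$. So they have norm at most $3$, and their products satisfy $q_{ij}\ge\eta-29C_3/k^2\ge C_3/k^2$. Let $\hat h$ be their interpolant from Lemma 10, and set
$$h(z)=\hat h(z)+9C_3B(z)+k^{-2}z,\qquad f=\theta g-h.$$
Then $h(p_i)=h_i$, and the degree is $4k-1\le C_4\sqrt M$. The test (3) holds with $\epsilon=k^{-2}$, which proves 2).

*Boundedness.* The leading form of $z^\top f(z)$ is a negative multiple of $z_1^{4k}+(z_1+z_2)^{4k}+z_2^{4k}$. Thus $z^\top f(z)\le c_f-|z|^2$ for some constant $c_f$. Since $[\mathcal P]_g\ge0$,
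$$\tfrac12\tfrac d{dt}|x|^2\le(M+m+1)c_f-|x|^2,$$
which proves 3).

*Stability.* The Jacobian of (4) at $x^*$ is
$$-\operatorname{diag}\big(Dh(x_i^*)\big)-\big((\mathcal P-\theta I)\otimes I_2\big)\operatorname{diag}\big(Dg(x_i^*)\big).$$
The symmetric part of the first term is at most $-3C_3I$. The second term has norm at most $2C_3$, because $\|\mathcal P-\theta I\|\le2$. So the Jacobian is Hurwitz, which proves 4). ∎

For $1\ll m\ll\sqrt M$, the spectrum of this graph is almost that of the complete graph $\mathcal P=E$. On complete graphs with equal weights, the same agents reach consensus for every eigenvalue from $8m/M$ upwards. Nevertheless an open set of initial states never reaches consensus. Linearising about a consensus trajectory cannot detect this, since all transverse modes contract.

Theorems 8 and 11 together answer Problem 4 up to a factor of order $\ln2n$.

**Corollary 12.** For all $N\ge2$, $n\ge2$ and $d\ge1$,
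$$C^{-1}\min\{N,d^2\}\ \le\ \Lambda(N,n,d)\ \le\ C\min\{N,\,d^2\ln2n\}.$$

*Proof.* The upper bound is Theorem 8. For the lower bound take $m=4$ and $M=\min\{N-5,\lfloor d^2/C_4^2\rfloor\}$.

If $M<128$, then $\min\{N,d^2\}$ is bounded by an absolute constant, and $\Lambda\ge1$ suffices. Otherwise $M$ is at least a constant multiple of $\min\{N,d^2\}$, and Theorem 11 gives a formation that fails to reach consensus with $\lambda_2/\theta\ge M/64$. For $n>2$, append coordinates with $f_j(z)=-z_j$ and $g_j(z)=0$. ∎

## VI. Examples

Two examples that can be checked by hand place these results with respect to earlier tests.

### A. A ring with cubic coupling

The term $\mathcal P^+$ in Definition 5 cannot be dropped, even for one fixed planar agent. Take
$$g(z)=\big(z_1^3/3,\ z_2-z_1^2\big),\qquad h(z)=\tfrac1{128}(1+|z|^4)z,\qquad f=g-h.$$
Expanding gives
$$q_g(y,z)=\Big(y_2-z_2-\tfrac12(y_1^2-z_1^2)\Big)^2+\tfrac1{12}(y_1-z_1)^4,$$
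so the agent passes the test at level $\theta=1$.

Place $N\ge5$ agents on a ring with edge weight $w$, so that $\lambda_2=4w\sin^2(\pi/N)$. At the state $x_j=(s_j,s_j^2/2)$, with $s_j=\cos(2\pi j/N)$, only the quartic term of $q_g$ survives. We find
$$[E]_g=\frac{3N}{32},\qquad[\mathcal P]_g=\frac N8\lambda_2\sin^2\frac\pi N,\qquad[E]_h\le\frac N{32},$$
where the last bound follows from $|x_j|^2\le\frac54$ and the Cauchy–Schwarz inequality. By (5), $\dot\Delta>0$ at this state whenever $\lambda_2<N^2/(2\pi^2)$.

Any argument that makes $\Delta$ nonincreasing therefore needs a weight $w$ of order at least $N^4$. Theorem 8 needs only a constant $\lambda_2$, that is, $w$ of order $N^2$.

### B. Uncoupled bistable agents

Theorem 7 in the arXiv version of [3] does not hold as stated. In its notation, take $\dot x_i=x_i-x_i^3$, $A_b=0$, $N=2$, $\lambda_2=1$, $l=1$ and $L_1=1$. Let $\xi_j$ stand for the monomial of degree $j$.

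The quadratic form of the second LMI, before slack terms, is $3\xi_1^2-2\xi_1\xi_3$. Add the admissible slack
$$3(\xi_0\xi_2-\xi_1^2)+2(\xi_1\xi_3-\xi_2^2),$$
and delete the row and column of $\xi_0$, as the theorem prescribes. What remains is $-2\xi_2^2\le0$. Both LMIs thus hold, although $(1,-1)$ is an equilibrium.

The proof in [3] discards the mode with eigenvalue zero, whose slack term need not vanish. The test (3) does not use these slack terms.

## VII. Conclusion

On undirected graphs with nonnegative weights, contraction of the modal systems in a common Euclidean norm does give a consensus test for polynomial agents that is independent of their number. It requires extra coupling, by a worst-case factor of order $\min\{N,d^2\}$ for each fixed order $n\ge2$, and no method can lower this order. We have not optimised the constants. We leave open whether the factor $\ln2n$ is necessary, and what the answer is when negative weights are allowed.
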